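# The Critical Constant for Long-Run Variance Thresholding in High-Dimensional Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

Long-run variance thresholding compares each sample covariance with $\delta(\hat\theta_{ij}\log p/n)^{1/2}$, where $\hat\theta_{ij}$ is a kernel estimator with bandwidth $b_n$. Existing theory takes $\delta$ large and requires all $p^2$ variance estimators to be accurate at once. This paper determines what happens when they are not. If $b_n\log p/n\to\kappa>0$, the critical value of $\delta$ for excluding false positives solves
$$\int\log\{1+\kappa\delta^2W(u)\}\,du=8\pi\kappa,$$
where $W$ is the spectral window of the kernel. For $\kappa=0$ it equals $2$. Every larger constant works over a broad class of strongly mixing processes, and every smaller one fails for Gaussian white noise. For compactly supported kernels, slightly more than four moments suffice, and mixing at rate $\exp(-k^\gamma)$ with $\gamma<1$ allows $\log p=o(n^\gamma)$. In this range the oracle rule, which uses the true long-run variances, can fail for every $\delta$. For the quadratic spectral kernel, the critical constant is explicit and grows exponentially in $\kappa$.

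## 1 Introduction

Thresholding is a standard way to estimate a large sparse covariance matrix; see Bickel and Levina (2008) and Rothman et al. (2009). For independent data, Cai and Liu (2011) set the threshold of each entry at $\delta\sqrt{\log p}$ estimated standard errors. They showed that $\delta=2$ is the critical constant for support recovery.

Zhang and Gao (2026) extended this rule to time series. They start from an oracle threshold built on the long-run variance $\theta_{ij}$ of the product series, and replace $\theta_{ij}$ by a kernel estimator $\hat\theta_{ij}$. Their guarantees hold for a sufficiently large $\delta$ and rest on $\max_{ij}|\hat\theta_{ij}-\theta_{ij}|=o_p(1)$. They require exponential-type tails and $b_n^2\log p=o(n)$, and reach at most $\log p=o(n^{1/5})$.

Each $\hat\theta_{ij}$, however, has only about $n/b_n$ degrees of freedom, and there are $p^2$ of them. Two kinds of error can therefore occur.

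- Some $\hat\theta_{ij}$ are too small, and the corresponding zero entries may be retained.
- Some $\hat\theta_{ij}$ are much too large, because the series contains an outlier or a long burst.

We ask which constants $\delta$ still exclude false positives when these errors are present. The second kind turns out to be protective. The first has an exact cost, which depends only on the kernel and on $\kappa=\lim b_n\log p/n$.

The closest probabilistic results concern self-normalized sums, whose large deviations under independence were found by Shao (1997). Chen et al. (2016) and Gao et al. (2022) proved Cramér-type theorems for $\beta$-mixing data, normalizing by sums over disjoint blocks. With blocks of length $m$, Theorem 3.1 in the arXiv version of the former covers $x^2\lesssim\min(n/m,m^\gamma)$, which corresponds to $\log p\lesssim n^{\gamma/(1+\gamma)}$. Two recent preprints (arXiv:2612.11846 and arXiv:2612.09246) study normal approximation of studentized sums under weak dependence. Where normal approximation holds, it gives finer information than our logarithmic asymptotics. For $\kappa>0$, even the tail exponent is not Gaussian.

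Kernel-dependent critical values appear in the fixed-$b$ theory of Kiefer and Vogelsang (2005), which treats a fixed significance level. Log-spectral integrals appear in large deviations for Gaussian quadratic forms; see Bryc and Dembo (1997) and Bercu et al. (1997). We know of no earlier sharp tail exponent for the kernel-studentized mean in the regime $\kappa>0$ under finite moments and mixing.

The paper makes three contributions. First, it finds this exponent and shows that white noise is least favorable, which identifies the critical constant. Second, it shows that estimating the long-run variances can succeed where knowing them fails, and determines how small the bandwidth may be. Third, it shows that the quadratic spectral kernel, though optimal in mean squared error, is not optimal for thresholding at any $\kappa>0$.

Section 2 defines the estimator and the critical constant. Section 3 states the results, Section 4 concludes, and Section 5 contains the proofs. We write $\|\mathbf A\|_2$ and $\|\mathbf A\|_F$ for the spectral and Frobenius norms of a matrix. For functions and random variables, $\|\cdot\|_\nu$ is the $L^\nu$ norm. The Fourier transform is $\hat g(u)=\int g(t)e^{\mathrm iut}dt$, and integrals without limits are over $\mathbb R$.

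## 2 Methodology

### 2.1 Setting and method

Let $\boldsymbol y_t=(y_{1t},\dots,y_{pt})'$ be fourth-order stationary, with known mean zero and covariance matrix $\boldsymbol\Sigma_y=(\sigma_{ij})$. Its law may depend on $n$. Put $z_{ij,t}=y_{it}y_{jt}$ and
$$\hat\sigma_{ij}=\frac1n\sum_{t=1}^nz_{ij,t},\qquad \theta_{ij}=\sum_{k\in\mathbb Z}\operatorname{Cov}(z_{ij,0},z_{ij,k}),$$
$$\hat\theta_{ij}=\frac1n\sum_{s,t=1}^n\mathcal K\Big(\frac{s-t}{b_n}\Big)(z_{ij,s}-\hat\sigma_{ij})(z_{ij,t}-\hat\sigma_{ij}).$$
The estimator is $\widehat{\boldsymbol\Sigma}{}^*_y=(\hat\sigma^*_{ij})$, where
$$\hat\sigma_{ij}^*=s_{\lambda_{ij}}(\hat\sigma_{ij}),\qquad\lambda_{ij}=\delta\sqrt{\hat\theta_{ij}\log p/n}.$$
The thresholding function satisfies $s_\lambda(z)=0$ for $|z|\le\lambda$, and $|s_\lambda(z)-z|\le\lambda$. The *oracle estimator* uses $\theta_{ij}$ in place of $\hat\theta_{ij}$. TPR and FPR denote the fractions of nonzero and of zero off-diagonal entries that are retained.

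Zhang and Gao (2026) also subtract $\bar y_i\bar y_j$ from $\hat\sigma_{ij}$. This is immaterial when $\max_i\bar y_i^2=o_p(\min_{ij}\lambda_{ij})$, as it is under their assumptions.

### 2.2 The critical constant

Let $W=\hat{\mathcal K}$. For the kernels considered below, $W\ge0$ and $\int W=2\pi$. Define
$$\Lambda_\kappa(\delta)=\frac1{4\pi\kappa}\int\log\{1+\kappa\delta^2W(u)\}\,du\quad(\kappa>0),\qquad\Lambda_0(\delta)=\frac{\delta^2}2.$$
This function is decreasing in $\kappa$, and increases continuously from $0$ to $\infty$ in $\delta$. The critical constant $\delta_{\mathcal K}(\kappa)$ is the unique solution of
$$\Lambda_\kappa(\delta)=2.$$
Thus $\delta_{\mathcal K}(0)=2$, and $\delta_{\mathcal K}(\kappa)>2$ for $\kappa>0$. Computing it requires no knowledge of the process.

## 3 Theoretical Properties

### 3.1 Asymptotic properties when $n\to\infty$ and $p\to\infty$

The constants in the following assumptions are positive and do not depend on $n$.

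**Assumption 1.** For some $q>2$, $\sup_{i,t}E|y_{it}|^{2q}\le K_1$, and $\min_{ij}\theta_{ij}\ge C_L$.

**Assumption 2.** For some $\gamma\in(0,1]$, every bivariate series $(y_{it},y_{jt})$ has strong mixing coefficients $\alpha(k)\le\exp(-K_2k^\gamma)$.

**Assumption 3.** The kernel is continuous and even, with $\mathcal K(0)=1$ and $|\mathcal K(t)|\le C/(1+t^2)$. Its window satisfies $W\ge0$ and $W(0)>0$.

**Assumption 4.** We have $p\ge n^\xi$ and $b_n\log p/n\to\kappa\in[0,\infty)$, and one of the following holds.

- (a) $\mathcal K$ has compact support, and $b_n/\{(\log p)^{1/\gamma-1}+(\log n)^{1/\gamma}\}\to\infty$.
- (b) $\sup_{i,t}E\exp(K_3|y_{it}|^{\gamma_1})\le K_4$, and $b_n\ge n^\xi(\log p)^{1/\gamma-1}$.

Case (a) covers the Bartlett and Parzen kernels. Case (b) covers the quadratic spectral (QS) kernel under the tail condition of Zhang and Gao (2026). Assumption 2 is weaker than their mixing condition on the whole vector.

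**Theorem 1.** *Under Assumptions 1–4, for every fixed $\delta>0$,*
$$\max_{i,j}P\big(|\hat\sigma_{ij}-\sigma_{ij}|\ge\lambda_{ij}\big)\le p^{-\Lambda_\kappa(\delta)+o(1)}.$$

**Remark 1.** In case (a), a bandwidth with $\kappa=0$ exists whenever $\log p=o(n^\gamma)$ for $\gamma<1$, or $\log p=o(n/\log n)$ for $\gamma=1$. The bandwidth may be much shorter than $(\log p)^{1/\gamma}$, the lag at which the mixing bound becomes polynomially small in $p$.

**Remark 2.** In case (b), Theorem 1 remains true if each entry uses its own data-driven bandwidth in $[n^\xi(\log p)^{1/\gamma-1},\,b_n]$.

### 3.2 Support recovery

**Theorem 2.** *Let Assumptions 1–4 hold, and fix $\delta>\delta_{\mathcal K}(\kappa)$.*

*(i) With probability tending to one, $\mathrm{FPR}=0$ and every entry with $|\sigma_{ij}|>2\lambda_{ij}$ is retained.*

*(ii) If, for some $\eta>0$, all nonzero entries satisfy $|\sigma_{ij}|\ge(1+\eta)\delta\sqrt{\theta_{ij}\log p/n}$, then $\mathrm{TPR}\to1$ in probability.*

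*(iii) If $\max_i\sum_j|\sigma_{ij}|^\iota\le s_1$ for some $\iota\in[0,1)$, with $0^0=0$, then*
$$\frac1p\|\widehat{\boldsymbol\Sigma}{}^*_y-\boldsymbol\Sigma_y\|_F^2=O_p\Big\{s_1\Big(\frac{\log p}n\Big)^{1-\iota/2}\Big\},\qquad\|\widehat{\boldsymbol\Sigma}{}^*_y-\boldsymbol\Sigma_y\|_2=O_p\big(s_1\max_{ij}\lambda_{ij}^{1-\iota}\big).$$

The Frobenius rate is the one Bickel and Levina (2008) obtained for independent Gaussian data. If the $\hat\theta_{ij}$ are also uniformly consistent and $\kappa=0$, parts (i) and (iii) give the conclusions of Theorems 1 and 2 of Zhang and Gao (2026) for every $\delta>2$.

The next result shows that the constant cannot be lowered.

**Theorem 3.** *Let the $y_{it}$ be i.i.d. over $i$ and $t$, with a fixed symmetric law such that $0<Ey_{it}^4<\infty$. Let Assumption 3 hold, with $p\to\infty$, $b_n\to\infty$ and $b_n\log p/n\to\kappa\in[0,\infty)$. If $0<\delta<\delta_{\mathcal K}(\kappa)$, then for every $\eta>0$,*
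$$P\Big(\#\{i<j:\hat\sigma^*_{ij}\ne0\}\ge p^{2-\Lambda_\kappa(\delta)-\eta}\Big)\to1.$$

In particular, when $\kappa>0$, the usual choice $\delta=2$ produces polynomially many false positives even for Gaussian white noise.

### 3.3 Choice of the parameter $\delta$ and of the kernel

**Proposition 1.** *Let $\kappa>0$.*

*(i) For the QS kernel,*
$$\delta_{QS}(\kappa)=\frac{2\sinh\varphi}{\sqrt{5\kappa}},\qquad\text{where }\varphi>0\text{ solves }\ \varphi\coth\varphi=1+\frac{5\kappa}3.$$

*(ii) Let $\mathcal K$ satisfy Assumption 3 with $\int u^2W<\infty$, and put $c=\kappa\,\delta_{\mathcal K}(\kappa)^2$. For suitable $A,U>0$,*
$$W^*(u)=\frac{A(1-u^2/U^2)_+}{1+cAu^2/U^2}$$
*is the window of a kernel $\mathcal K^*$ that satisfies Assumption 3, with $\int u^2W^*=\int u^2W$. Moreover, $\delta_{\mathcal K^*}(\kappa)<\delta_{\mathcal K}(\kappa)$ unless $W=W^*$.*

The integral $\int u^2W$ fixes the leading bias of $\hat\theta_{ij}$, and for a given bias the QS kernel minimizes the variance (Andrews, 1991). Part (ii) shows that another kernel with the same bias has a smaller critical constant. Part (i) gives the following values.

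| $\kappa$ | 0 | 0.10 | 0.25 | 0.50 | 0.64 | 1 |
|---|---|---|---|---|---|---|
| $\delta_{QS}(\kappa)$ | 2 | 2.21 | 2.59 | 3.42 | 4.02 | 6.23 |

For scale, $n=100$, $p=200$ and $b_n=5$ give $b_n\log p/n\approx0.26$. From $\kappa=0.64$ on, the critical constant lies outside the search interval $[0,4]$ of Zhang and Gao (2026).

For small $\kappa$, expanding the logarithm gives
$$\delta_{\mathcal K}(\kappa)^2=4+8\kappa\int\mathcal K^2+O(\kappa^2),$$
an analogue of the critical-value correction of Sun et al. (2008). For large $\kappa$ the kernels differ sharply. The integral $\int\log(1+cW)$ has order $c^{1/2}$ for the Bartlett kernel and $c^{1/4}$ for the Parzen kernel. Their critical constants therefore have orders $\kappa^{1/2}$ and $\kappa^{3/2}$, whereas $\delta_{QS}(\kappa)\sim e^{1+5\kappa/3}/\sqrt{5\kappa}$.

### 3.4 Comparison with oracle thresholding

**Theorem 4.** *Fix $q$, $K_2$ and $\gamma$, and suppose that $\log p/\log n\to\infty$ and $\log p=o(n)$. In each case below, there is a strictly stationary process satisfying Assumptions 1 and 2, with diagonal $\boldsymbol\Sigma_y$, for which $P(\mathrm{FPR}>0)\to1$ for every fixed $\delta$.*

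*(i) The oracle estimator is used. If $\gamma<1$ and $\log p/n^{\gamma/(2-\gamma)}\to\infty$, the process can be taken uniformly bounded.*

*(ii) The estimator $\widehat{\boldsymbol\Sigma}{}^*_y$ is used, Assumption 3 holds, $b_n\log p=o(n)$, and $1\le b_n=o\{(\log p)^{1/\gamma-1}\}$.*

The scale $n^{\gamma/(2-\gamma)}$ is where the moderate deviation principle of Merlevède et al. (2011) for bounded, unstudentized sums ends. Between this scale and $n^\gamma$, the oracle can fail on bounded data while Theorem 2 still applies. A burst that inflates $\hat\sigma_{ij}$ also inflates $\hat\theta_{ij}$, and only the estimated threshold responds to it.

For compactly supported kernels and $\gamma<1$, the results describe a window of bandwidths. Apart from the $(\log n)^{1/\gamma}$ term in Assumption 4, all constants above $2$ work when
$$(\log p)^{1/\gamma-1}\ll b_n\ll n/\log p .$$
Theorems 3 and 4(ii) show that neither endpoint can be improved in order.

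## 4 Conclusion

Long-run variance thresholding does not need uniformly consistent variance estimates to exclude false positives. The constant it does need is explicit, and neither heavy tails nor serial dependence raises it above its white-noise value.

Several questions remain. We have not treated the boundary $\delta=\delta_{\mathcal K}(\kappa)$, prewhitened estimators, or an unknown mean under heavy tails. For kernels without compact support, our proof needs exponential-type tails. The examples in Theorem 4 mix pairwise, and we do not claim that they mix at the same rate as $p$-vectors.

## 5 Appendix: Proofs

Constants $C$ may change from line to line. Write
$$b=b_n,\quad N=n/b,\quad x=\delta\sqrt{\log p},\quad a_n=x/\sqrt n,\quad c_n=ba_n^2=x^2/N\to c=\kappa\delta^2 .$$
For integrable $w\ge0$, put
$$J_w(c)=\frac1{4\pi c}\int\log(1+cw),\qquad J_w(0)=\frac1{4\pi}\int w.$$
Then $\Lambda_\kappa(\delta)=\delta^2J_W(c)$, $J_W\le1/2$, and $|J_w-J_{w'}|\le\|w-w'\|_1$.

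For $\zeta\in\mathbb R^n$, define a seminorm by
$$\|\zeta\|_{\mathcal K}^2=\sum_{s,t}\mathcal K\Big(\frac{s-t}b\Big)\zeta_s\zeta_t=\frac1{2\pi}\int W(u)\Big|\sum_t\zeta_te^{\mathrm iut/b}\Big|^2du\le Cb\sum_t\zeta_t^2.\tag{1}$$

Fix a pair $(i,j)$, which may vary with $n$. Set $z_t=(z_{ij,t}-\sigma_{ij})/\theta_{ij}^{1/2}$ and $\hat\theta=\|z-\bar z\|_{\mathcal K}^2/n$. We use three standard facts.

First, Davydov's inequality gives $|\operatorname{Cov}(z_0,z_k)|\le C\exp(-|k|^\gamma/C)$ and $\theta_{ij}\le C$.

Second, let $S_k$ be a sum of $k$ consecutive $z_t$, and fix $2<\nu_0<\min(q,3)$. Bounded $q$th moments and mixing faster than every polynomial imply $\|S_k\|_{\nu_0}\le C\sqrt k$ (Shao and Yu, 1996, Theorem 4.1).

Third, in case (b), Theorem 1 of Merlevède et al. (2011) gives, for $k\ge4$ and $t>1$,
$$P(|S_k|\ge t)\le k\exp(-t^{\gamma'}/C)+2\exp\{-t^2/(Ck)\},\qquad1/\gamma'=1/\gamma+2/\gamma_1.$$
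Hence $\|S_k\|_\nu\le C\nu^C\sqrt k$ for all $\nu\ge2$.

For a $C^1$ function $g$ supported in $[-r,r]$, $r\ge1$, summation by parts now gives
$$\Big\|\sum_{t=1}^ng(u-t/b)z_t\Big\|_\nu\le C\nu^C\|g'\|_1\sqrt{rb}.\tag{2}$$
This holds for $2\le\nu\le\nu_0$ in case (a), and for all $\nu\ge2$ in case (b).

The first lemma turns a bound on one block into a tail bound with almost no loss in the exponent. It combines Cantor-type blocks, as in Merlevède et al. (2011), with averaging over shifts, in the spirit of Hoeffding (1963).

**Lemma 1.** *Let $r,H\ge1$ be integers, $B\ge1$, $n\ge4$ and $1\le h\le n$. Let $X_k\le B$, $k\in\mathbb Z$, vanish outside a fixed set of at most $n$ indices. Suppose that $X_k$ is a function of $\{z_t:|t/b-k|\le r\}$, and that $E\exp(X_{k+1}+\dots+X_{k+H})\le1$ for every $k$. Then*
$$P\Big\{\sum_kX_k\ge(1+\tau)h\Big\}\le12(1+\tau)(H+h)e^{-h},$$
*where, for a constant $C_0$ depending only on $K_2$ and $\gamma$,*
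$$\tau=\frac{6r}H+\frac{C_0B}b\big\{(h+HB)^{1/\gamma-1}+(\log n)^{1/\gamma}\big\}.$$

**Proof.** Let $l\ge0$ be the least integer with $2^lHB\ge h$. For $0\le j\le l$, put
$$d_j=2r+\Big\lceil b^{-1}\{(2^{j+1}HB+3\log n)/K_2\}^{1/\gamma}\Big\rceil.$$
The variables on the two sides of a gap of $d_j$ indices have mixing coefficient at most $n^{-3}\exp(-2^{j+1}HB)$. We use the bound $|\operatorname{Cov}(U,V)|\le\alpha\|U\|_\infty\|V\|_\infty$ for nonnegative $U$ and $V$.

Let $\mathcal C_0=\{1,\dots,H\}$, and let $\mathcal C_{j+1}$ consist of two copies of $\mathcal C_j$ separated by a gap $d_j$. Let $A_j$ be the larger of $1$ and $\sup_sE\exp(\sum_{k\in\mathcal C_j+s}X_k)$. Then $A_0=1$ and $A_{j+1}\le A_j^2+n^{-3}$. Since $2^l\le2n$, it follows that $A_l^n\le e$.

Repeat $\mathcal C_l$ periodically with gaps $d_l$, and call the resulting set $\mathcal C$. Its period $\Pi$ satisfies
$$\frac{\Pi}{2^lH}-1\le\sum_{j\le l}\frac{d_j}{2^jH}\le\frac{6r}H+\frac Cb\Big\{B\sum_{j\le l}(2^jHB)^{1/\gamma-1}+(\log n)^{1/\gamma}\Big\}\le\tau.$$
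The last sum is geometric if $\gamma<1$, and equals $l+1\le C\log n$ if $\gamma=1$.

Fix a shift $s$. Let $V_1,V_2,\dots$ be the sums over the successive copies of $\mathcal C_l$ in $\mathcal C+s$ that meet the given index set. There are at most $n$ of them. Stop the running product of the $e^{V_i}/A_l$ when it first reaches $e^{h-1}$. Each factor has mean at most one and is at most $\exp(2^lHB)$. By the covariance bound, each step raises the mean of the stopped product by at most $n^{-3}$. Markov's inequality gives $P(\sum_iV_i\ge h)\le6e^{-h}$.

Finally, the average of $\sum_{k\in\mathcal C+s}X_k$ over $s=1,\dots,\Pi$ equals $(2^lH/\Pi)\sum_kX_k$. On the event in the lemma, some shift therefore has sum at least $h$. A union bound with $\Pi\le2(1+\tau)(H+h)$ finishes the proof. ∎

**Lemma 2.** *For every $\epsilon>0$ there is a smooth real function $g$ such that $m=\int g>0$, $w=|\hat g|^2\le W$ and $\|W-w\|_1\le\epsilon$. There are also smooth functions $g_j$ supported in $[-j,j]$, with uniformly bounded derivatives, such that*
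$$\int g_j=m,\qquad\|g-g_j\|_1+\|g'-g_j'\|_1\le C\epsilon_j,\quad\text{where }\epsilon_j=e^{-j^{1/4}}.$$
*In case (a), $g_j=g$ for large $j$.*

**Proof.** In case (a), the factorization theorem of Boas and Kac (1945) gives $W=|\hat g_*|^2$ for a real, compactly supported $g_*\in L^2$. For the Bartlett and Parzen kernels, $g_*$ is a box and a triangle, respectively. Convolve $\pm g_*$ with a narrow smooth probability density of compact support.

In case (b), let $\hat g$ be the convolution of $(\sqrt W-\eta)_+$ with a narrow probability density obtained by rescaling $\exp\{-1/(1-u^2)\}\mathbf 1(|u|<1)$. Since $\sqrt W$ is uniformly continuous and vanishes at infinity, we can arrange that $\hat g$ has compact support and
$$(\sqrt W-2\eta)_+\le\hat g\le(\sqrt W-\eta/2)_+.\tag{3}$$
The transform of this density and its derivative are $O\{\exp(-|t|^{1/3})\}$, and hence so are $g$ and $g'$. To obtain $g_j$, cut $g$ off smoothly on $j-1\le|t|\le j$ and restore its integral with a multiple of a fixed bump function.

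In both cases, dominated convergence makes $\|W-w\|_1$ arbitrarily small. ∎

Fix a small $\epsilon$ and this $g$. For $(\rho,v)\in[0,1]^2$ with $\max(\rho,v)=1$, define
$$\zeta_t=a_n(\rho z_t-a_nv),\qquad D(u)=\sum_{t=1}^ng(u-t/b)\zeta_t,\qquad f(d)=\frac{vd}m-\frac{d^2}2.$$
Define $D_j$ in the same way with $g_j$ in place of $g$. As in Shao (1997), exponential moments are avoided because $f$ is bounded above, by $B_0=1/(2m^2)$.

Let $R$ be a large integer and $H=R^2$. Choose a smooth $\chi$ that equals the identity on $[-H^2,\infty)$ and is constant below $-H^2-1$, with $0\le\chi'\le1$ and $|\chi''|\le C$. Then $\phi=\chi\circ f$ satisfies
$$f\le\phi\le B_0,\qquad\phi(0)=0,\qquad|\phi|+|\phi'|+|\phi''|\le CR^4.$$
Also $\phi=f$ on $[-H,H]$ for large $R$.

**Lemma 3.** *For each sufficiently large $R$, and then all large $n$,*
$$E\exp\int_I\phi(D_R)\le\exp\big[-c_nH\{J_w(c)+v^2/2-\epsilon\}\big],$$
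*uniformly in $(\rho,v)$ and in intervals $I\subset[R+1,N-R]$ of length $H$.*

**Proof.** It suffices to argue along subsequences on which $(\rho,v)$ converges. On $I$,
$$D_R=\rho\sqrt{c_n}\,Y_n-c_nv\{m+o(1)\},\qquad Y_n(u)=b^{-1/2}\sum_tg_R(u-t/b)z_t .$$
After translation, $Y_n$ converges weakly in $C[0,H]$ to a centered stationary Gaussian process $Y$ with spectral density $w_R/2\pi$, where $w_R=|\hat g_R|^2$. Indeed, the covariances converge because $z_t$ has long-run variance one and uniformly summable autocovariances. Blocks of lengths $b^{1/2}$ and $b^{1/4}$, together with the $\nu_0$th moment bound, give the finite-dimensional limits by Lyapunov's theorem. Tightness follows from $E|Y_n(u)-Y_n(u')|^2\le C_R|u-u'|^2$.

Put $m_R^2=H^{-1}\operatorname{Var}\int_0^HY$. The covariance function of $Y$ is supported in $[-2R,2R]$, has integral $m^2$, and has bounded $L^1$ norm. Hence $m_R^2=m^2+O(1/R)$. Define
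$$G_R=-\rho^2J_{w_R}(c)+\frac{v^2(1+cm^2)^2}{2m^2}\,\frac{\rho^2m_R^2}{1+c\rho^2m_R^2}-v^2-\frac{cv^2m^2}2 .$$
As $R\to\infty$, uniformly in $(\rho,v)$,
$$G_R\to-\rho^2J_w(c)-\frac{v^2}2-\frac{v^2}2\,\frac{(1+cm^2)(1-\rho^2)}{1+c\rho^2m^2}\le-J_w(c)-\frac{v^2}2.\tag{4}$$
The inequality holds because $J_w\le1/2$ and either $\rho=1$ or $v=1$.

*Case $c>0$.* Since $\phi$ is bounded and continuous, the expectation converges to its value at $D_\infty=\rho\sqrt c\,Y-cvm$. Let $\mathcal T$ be the covariance operator of $\rho\sqrt c\,Y$ on $L^2[0,H]$, and let $A=v(1+cm^2)/m$. Gaussian integration gives
$$\log E\exp\int_0^Hf(D_\infty)=-\tfrac12\operatorname{tr}\log(1+\mathcal T)+\tfrac{A^2}2\big\langle\mathbf 1,\mathcal T(1+\mathcal T)^{-1}\mathbf 1\big\rangle-H\big(cv^2+\tfrac12c^2v^2m^2\big).$$

Take an orthonormal eigenbasis $e_l$ of $\mathcal T$. Its eigenvalues are $(2\pi)^{-1}\int c\rho^2w_R|\hat e_l|^2$, and Parseval's identity gives $\sum_l|\hat e_l(u)|^2=H$. By Jensen's inequality and concavity of the logarithm,
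$$\tfrac12\operatorname{tr}\log(1+\mathcal T)\ge\frac H{4\pi}\int\log(1+c\rho^2w_R)\ge cH\rho^2J_{w_R}(c).$$
Concavity of $t/(1+t)$ bounds the inner product by $Hc\rho^2m_R^2/(1+c\rho^2m_R^2)$. Thus the logarithm above is at most $cHG_R$.

Replacing $f$ by $\phi$ adds at most $e^{B_0H}P(\sup|D_\infty|>H)$ to the expectation. By Gaussian concentration on unit intervals, this is at most $CH\exp(B_0H-H^2/C)$. The claim follows from (4) for large $R$.

*Case $c=0$.* Put $\Xi=\int_I\phi(D_R)$, which is bounded. By (2), $E|D_R|^{\nu_0}=O(c_n^{\nu_0/2})=o(c_n)$. Moreover,
$$|\phi(d)-f(d)|\le C_R|d|^{\nu_0},\qquad|\phi(d)-vd/m|\le C_R|d|^{\nu_0/2}.$$
It follows that $E|\Xi|^{\nu_0}=o(c_n)$ and
$$E\Xi=-c_nH\{v^2+\rho^2J_{w_R}(0)\}+o(c_n),\qquad E\Xi^2=c_nHv^2\rho^2m_R^2/m^2+o(c_n).$$
Therefore $Ee^\Xi=1+c_nHG_R+o(c_n)$, and (4) applies again. ∎

**Lemma 4.** *For each sufficiently large $R$, uniformly in $(\rho,v)$,*
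$$P\Big\{\int f(D)>\int\phi(D_R)+\epsilon x^2\Big\}\le e^{-x^2(1+o(1))}.$$

**Proof.** In case (a), $D=D_R$ and the event is empty. Consider case (b). Constants below do not depend on $R$.

For $R\le j<j_n=\lceil(\log n)^5\rceil$, put $\Delta_j=\phi(D_{j+1})-\phi(D_j)$. By (2) and Lemma 2, at every $u$ and for all $\nu\ge2$,
$$\|D_{j+1}-D_j\|_\nu\le C\nu^Cj\epsilon_j\sqrt{c_n},\qquad|E(D_{j+1}-D_j)|\le Cj\epsilon_jc_n,\qquad\|D_j\|_2\le Cj\sqrt{c_n}.$$
Expanding $\phi'$ around zero and using $R\le j$ gives $|E\Delta_j|\le Cj^6\epsilon_jc_n$. For any interval $I$ of length $j$, the variable $\Xi=j^2\int_I\Delta_j$ thus satisfies
$$|\Xi|\le Cj^7,\qquad\|\Xi\|_\nu\le C\nu^Cj^8\epsilon_j\sqrt{c_n},\qquad|E\Xi|\le Cj^9\epsilon_jc_n.$$
For large $R$, Markov's inequality with $\nu=j^8$ yields $P(|\Xi|>1)\le e^{-j^8}$. Hence $Ee^{2|\Xi|}\le C$, and
$$Ee^\Xi\le1+|E\Xi|+\|\Xi\|_4^2\,(Ee^{2|\Xi|})^{1/2}\le1+c_n.$$

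Set $X_k=j^2\int_{k-1}^k\Delta_j-c_n$ for $-j-1\le k\le N+j+2$, and $X_k=0$ otherwise. Apply Lemma 1 with block length $j$, $r=j+2$, $B=Cj^6$ and $h=x^2$. Assumption 4(b) gives $\tau\le19$, uniformly in $j<j_n$. Therefore
$$P\Big\{j^2\int\Delta_j>21x^2+Cj\Big\}\le C(j+x^2)e^{-x^2}.$$
Recall that $x^2\ge\delta^2\xi\log n$. Outside an event of probability $e^{-x^2(1+o(1))}$, summing over $j$ gives
$$\int f(D_{j_n})\le\int\phi(D_{j_n})\le\int\phi(D_R)+\frac{21x^2}{R-1}+O(\log\log n).$$

Finally, $\max_t|z_t|\le n^C$ with probability at least $1-e^{-n}$. On this event $\int f(D)-\int f(D_{j_n})=o(1)$, because $\epsilon_{j_n}$ is smaller than every power of $1/n$. ∎

**Proof of Theorem 1.** Put $V=\bar z/a_n$. Since we may replace $z$ by $-z$, it suffices to bound $P(V\ge\hat\theta^{1/2})$. Chebyshev's inequality gives $P(V>e^{x^2})\le Ce^{-2x^2}$.

Use a grid with spacing $x^{-2}$ on $[0,1]$ and ratio $1+x^{-2}$ on $[1,e^{x^2}]$. It has $O(x^4)$ points. On the event $\hat\theta^{1/2}\le V\le e^{x^2}$, let $V_0$ be the largest grid point not exceeding $V$. Put $\rho=1/\max(1,V_0)$ and $v=\rho V_0$. Then $\max(\rho,v)=1$, $0\le\rho V-v\le x^{-2}$, and
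$$\zeta_t=a_n\rho(z_t-\bar z)+a_n^2(\rho V-v).$$
Consequently $\int D=m\sum_t\zeta_t\ge0$. By Plancherel's identity, $w\le W$ and (1),
$$\Big(\int D^2\Big)^{1/2}\le\|\zeta\|_{\mathcal K}\le x\rho\hat\theta^{1/2}+C\sqrt{b/n}\le xv+C/x.\tag{5}$$
Thus $\int f(D)\ge-x^2v^2/2-C$. By Lemma 4 and a union bound over the grid, it remains to bound, for deterministic $(\rho,v)$, the probability of
$$\int\phi(D_R)\ge-x^2v^2/2-2\epsilon x^2.\tag{6}$$

For indices $k$ with $[k-1,k]\subset[R+1,N-R]$, set
$$X_k=\int_{k-1}^k\phi(D_R)+c_n\{J_w(c)+v^2/2-\epsilon\}.$$
These variables are at most $B=B_0+1+\sup_nc_n$. Set $X_k=-HB$ at the two adjacent indices, and $X_k=0$ elsewhere. Interior blocks satisfy the hypothesis of Lemma 1 by Lemma 3, and every other block has a nonpositive sum.

With $r=R+1$ and $h\asymp x^2$, Assumption 4 gives $\tau\le\epsilon$ for large $R$ and $n$. Since $Nc_n=x^2$ and the boundary terms are bounded above, (6) implies $\sum_kX_k\ge x^2\{J_w(c)-4\epsilon\}$ for large $n$. By Lemma 1, this has probability at most
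$$Cx^2\exp\big[-x^2\{J_w(c)-4\epsilon\}/(1+\epsilon)\big].$$
The other error terms are smaller, since $J_W\le1/2$. As $J_w\ge J_W-\epsilon$ and $\epsilon$ is arbitrary, the theorem follows.

To prove Remark 2, note that (3) gives $w(u)\le tW(tu)$ for all $1\le t\le1+\eta'$, for some $\eta'>0$. Hence (5) holds with the same $D$ for every bandwidth in $[b,(1+\eta')b]$. The permitted range is covered by $O(\log n)$ such intervals. Because $J_W$ is decreasing, passing to subsequences shows that the bound is uniform over them. ∎

**Proof of Theorem 2.** Choose $\delta'\in(\delta_{\mathcal K}(\kappa),\delta)$. By Theorem 1 and a union bound, with probability tending to one,
$$|\hat\sigma_{ij}-\sigma_{ij}|\le(\delta'/\delta)\lambda_{ij}\quad\text{for all }i,j.\tag{7}$$
This proves (i).

For (ii), we have $E\|z\|_{\mathcal K}^2/n\to1$, and (1) gives $E\|\bar z\mathbf 1\|_{\mathcal K}^2/n=O(b/n)$. In particular, $E\hat\theta\le C$. Write $z=z'+z''$, where $z'_t$ is the centered version of $z_t\mathbf 1(|z_t|\le A)$. Davydov's inequality gives
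$$E\|z''\|_{\mathcal K}^2/n\le C\sup_t\|z''_t\|_{\nu_0}^2,$$
which is small for large $A$. The bounded mixing sequence $z'$ has summable covariances and fourth cumulants, so $\operatorname{Var}(\|z'\|_{\mathcal K}^2/n)=O(b/n)$. Therefore $\max_{ij}P\{\hat\theta_{ij}>(1+\eta)\theta_{ij}\}\to0$.

Outside this event, missing a nonzero entry requires
$$|\hat\sigma_{ij}-\sigma_{ij}|\ge(1+\eta-\sqrt{1+\eta})\,\delta\sqrt{\theta_{ij}\log p/n},$$
which has probability $O(1/\log p)$. Hence $E(1-\mathrm{TPR})\to0$.

For (iii), work on (7). If $|\sigma_{ij}|\le(1-\delta'/\delta)\lambda_{ij}$, then $\hat\sigma^*_{ij}=0$. In every case the error is at most $2\lambda_{ij}$. Thus $|\hat\sigma^*_{ij}-\sigma_{ij}|\le C\min(|\sigma_{ij}|,\lambda_{ij})$.

Bounding this by $C|\sigma_{ij}|^\iota\lambda_{ij}^{1-\iota}$ and summing along rows gives the spectral bound. Its square is at most $C|\sigma_{ij}|^\iota\lambda_{ij}^{2-\iota}$, and $E\lambda_{ij}^{2-\iota}\le C(\log p/n)^{1-\iota/2}$ by Jensen's inequality. This gives the Frobenius bound. ∎

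**Proof of Theorem 3.** Assume $Ey_{it}^2=1$, and let $z_t=y_{1t}y_{2t}$ and $J=J_W(c)$. Fix $\epsilon\in(0,1/2)$ and a large $H$. Put $\ell=\lfloor Hn/x^2\rfloor$ and $M=\lfloor n/\ell\rfloor$. Then $\ell\to\infty$, $M\sim x^2/H$ and $b/\ell\to\beta=c/H$.

*Step 1: one block.* For integers $-\ell/2<j\le\ell/2$, define
$$d_j=\ell^{-1/2}\sum_{t=1}^\ell z_te^{-2\pi\mathrm ijt/\ell},\qquad\omega_j=\frac1\ell\sum_{|k|<\ell}\Big(1-\frac{|k|}\ell\Big)\mathcal K\Big(\frac kb\Big)\cos\frac{2\pi jk}\ell .$$
We have $0\le\omega_j\le Cb/\ell$ and $\sum_j\omega_j=1$. Put $\Theta=\sum_{j\ne0}\omega_j|d_j|^2$. We claim that $(d_0,\Theta)\Rightarrow(Z,\Theta_H)$, where $Z$ is standard normal and independent of $\Theta_H$, and that
$$-H^{-1}\log Ee^{-H\Theta_H/2}\to J\qquad\text{as }H\to\infty.\tag{8}$$

If $c=0$, then $E\Theta\to1$ and $\operatorname{Var}\Theta\le C\sum_j\omega_j^2\to0$. Thus $\Theta_H=1$, and the claim holds.

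If $c>0$, then $\omega_j\to\bar\omega_j=\beta W_\beta(2\pi j\beta)$, where $W_\beta$ is the transform of $(1-\beta|t|)_+\mathcal K(t)$. The $\bar\omega_j$ are the nonnegative Fourier coefficients of a continuous periodic function equal to one at zero. They therefore sum to one, and the convergence holds in $\ell^1$. The central limit theorem gives $\Theta_H=2\sum_{j\ge1}\bar\omega_j\mathsf E_j$, with independent standard exponential variables $\mathsf E_j$. The left side of (8) is then
$$\frac\beta c\sum_{j\ge1}\log\{1+cW_\beta(2\pi j\beta)\}.$$
The step function with values $W_\beta(2\pi j\beta)$ on cells of length $2\pi\beta$ has integral $2\pi$, and converges pointwise to $W$ as $\beta\to0$. By Scheffé's lemma it converges in $L^1$, which proves (8).

Now
$$Ee^{-H\Theta_H/2}=\frac H2\int_0^\infty e^{-Ha/2}P(\Theta_H\le a)\,da,$$
and the range $a>2$ contributes at most $e^{-H}$. Since $J\le1/2$, for large $H$ some $a\in(0,2]$ satisfies $e^{-Ha/2}P(\Theta_H\le a)\ge e^{-H(J+\epsilon)}$. Choose $v>0$ such that $v^2\in(a+\epsilon,a+2\epsilon)$ is not an atom of $\Theta_H$. The event
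$$\mathcal E=\{0<d_0-(1+\epsilon)v\sqrt H<1,\ \Theta<v^2\}$$
then has limiting probability $P_H\ge2e^{-H(J+C\epsilon)}$.

*Step 2: a change of measure on the signs.* Let $\mathcal A$ be generated by the $|z_t|$. Let $z'$ have the same absolute values as $z$ and independent signs. The vectors $(z_t,z'_t)$ are i.i.d. with identity covariance, so the limits in Step 1 for $z$ and $z'$ are independent. Hence $P(\mathcal E\mid\mathcal A)\to P_H$ in $L^2$.

Define $L=\mathbf 1_{\mathcal E}/P(\mathcal E\mid\mathcal A)$ when $P(\mathcal E\mid\mathcal A)\ge P_H/2$, and $L=1$ otherwise. Then $E(L\mid\mathcal A)=1$, $L\le2/P_H$, and $L$ is invariant under cyclic shifts of the block. Let $Q$ be obtained by applying this density independently on each of the $M$ blocks.

The event on which we set $L=1$ has vanishing probability, and $E\Theta^2+Ed_0^4\le C$. Therefore
$$E_Q\Theta\le v^2+o(1),\qquad E_Qd_0\ge(1+\epsilon)v\sqrt H-o(1),\qquad\operatorname{Var}_Qd_0\le1+o(1).$$

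By cyclic invariance, every coordinate in a block has mean $\mu=\ell^{-1/2}E_Qd_0$, and the $d_j$ are uncorrelated. Different blocks are independent. Consequently
$$E_Q\|z-\mu\|_{\mathcal K}^2=M\ell\,(E_Q\Theta+\omega_0\operatorname{Var}_Qd_0)+O(\ell+b)\le nv^2(1+\epsilon/2)$$
for large $H$ and $n$. The remainder comes from the last incomplete block.

By Markov's inequality, $\|z-\mu\|_{\mathcal K}^2\le nv^2(1+\epsilon)$ with $Q$-probability at least $\epsilon/3$. Also $\bar z-\mu=O_Q(n^{-1/2})$. On that event, (1) gives
$$\hat\theta^{1/2}\le v\sqrt{1+\epsilon}+o_Q(1),\qquad\text{while}\qquad\bar z/a_n\ge(1+\epsilon)v-o_Q(1).$$
Thus $F=\{\hat\sigma_{12}>\lambda_{12}\}$ satisfies $Q(F)\ge\epsilon/4$ for large $n$.

The measures $P$ and $Q$ agree on $\mathcal A$. With probability at least $\epsilon/8$ we therefore have $Q(F\mid\mathcal A)\ge\epsilon/8$, and then
$$P(F\mid\mathcal A)\ge(\epsilon/8)(P_H/2)^M\ge p^{-\Lambda_\kappa(\delta)-C\epsilon}.\tag{9}$$

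*Step 3: all pairs.* Whether (9) holds for a pair $(i,j)$ depends only on the absolute values of those two series. Disjoint pairs are independent. By Chebyshev's inequality, (9) holds for at least a fraction $\epsilon/10$ of the pairs, with probability tending to one.

Condition on all the $|y_{it}|$. The sign sequences of distinct products $y_{it}y_{jt}$, $i<j$, are pairwise independent. The number of false positives thus has conditional variance at most its conditional mean, and this mean is at least $p^{2-\Lambda_\kappa(\delta)-C\epsilon}$. For small $\epsilon$ the exponent is positive, and Chebyshev's inequality completes the proof. ∎

**Proof of Proposition 1.** The QS window is $W(u)=\frac54\{1-(5u/6\pi)^2\}_+$. Write $5\kappa\delta^2/4=\sinh^2\varphi$. Integration by parts gives
$$\int_{-1}^1\log\{1+(1-s^2)\sinh^2\varphi\}\,ds=4(\varphi\coth\varphi-1).$$
Hence $\Lambda_\kappa(\delta)=6(\varphi\coth\varphi-1)/(5\kappa)$, which proves (i).

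For (ii), given $A$, choose $U$ so that $\int W^*=2\pi$. As $A\to0$, we have $U\asymp A^{-1}$ and $\int u^2W^*\to\infty$. As $A\to\infty$, we have $U\asymp A^{-1/2}$ and $\int u^2W^*\to0$. Some $A$ therefore matches $\int u^2W$. The derivative of $W^*$ has bounded variation, so $\mathcal K^*(t)=O(t^{-2})$.

Put $r(u)=(1+cAu^2/U^2)/(1+cA)$. Then $(1+cW^*)^{-1}=\min(r,1)$, and $W^*=0$ where $r>1$. By concavity,
$$\int\log\frac{1+cW}{1+cW^*}\le c\int\frac{W-W^*}{1+cW^*}\le c\int r\,(W-W^*)=0.$$
The first inequality is strict unless $W=W^*$. In the strict case, the exponent for $\mathcal K^*$ exceeds $2$ at $\delta_{\mathcal K}(\kappa)$, which proves (ii). ∎

**Proof of Theorem 4.** Take mutually independent variables $e_{it}$, $e'_{it}$ and $\zeta_{it}$. The first two are uniform on $\{\pm1,\pm2\}$. The third equals $\pm1$ with probability $1/(2p)$ each, and is zero otherwise. For $A\in\{1,n\}$, set
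$$L=\Big\lfloor\min\Big\{\Big(\frac{\log p}{2K_2}\Big)^{1/\gamma},\frac n2\Big\}\Big\rfloor,\qquad S_{it}=\operatorname{sgn}\sum_{s=t-L+1}^t\zeta_{is},$$
$$y_{2i-1,t}=e_{it},\qquad y_{2i,t}=e_{it}(e'_{it}+AS_{it}).$$
This process is strictly stationary, and its covariance matrix is diagonal.

We have $n=p^{o(1)}$ and $P(S_{it}\ne0)\le L/p$, so all fixed moments are bounded. The process is $L$-dependent, and its long-run variances converge to their values at $A=0$, which are positive. This verifies Assumption 1.

For two coordinates, the past and future at lag $k\ge L$ are independent. At lag $k<L$ they share at most $2L$ of the variables $\zeta$. Setting these to zero makes a future event independent of the past, and changes it with probability at most $2L/p$. Thus $\alpha(k)\le4L/p\le p^{-1/2}\le\exp(-K_2k^\gamma)$ for large $n$. This verifies Assumption 2.

Consider the event that exactly one of $\zeta_{i,2-L},\dots,\zeta_{in}$ is nonzero, that it equals $1$, and that its time index lies in $[1,n-L+1]$. These events are independent over $i$, and each has probability at least $n/(5p)$. With probability tending to one, one of them occurs for some $i\le p/2$. For the first such $i$, the product series is
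$$z_t=e_{it}^2(e'_{it}+AS_{it}),$$
where $S_{it}=1$ at exactly $L$ times in the sample and is zero at the others.

Take $A=n$. Then $\sum_tz_t\ge nL-8n\ge nL/2$, so the oracle threshold is exceeded. Also $\sum_tz_t^2\le Cn^2L$, and (1) gives $n\bar z^2\ge\hat\theta L/(Cb)$. Under the conditions of (ii), $L/(b\log p)\to\infty$, so the estimated threshold is exceeded as well.

Finally, take $A=1$, so that the process is bounded. The choice of $i$ depends only on the $\zeta$ variables, and hence $\sum_tz_t\ge L-O_p(\sqrt n)$. If $\log p/n^{\gamma/(2-\gamma)}\to\infty$, then $L/\sqrt{n\log p}\to\infty$. The oracle threshold is again exceeded. ∎

## References

Andrews, D. W. K. (1991). Heteroskedasticity and autocorrelation consistent covariance matrix estimation. *Econometrica* 59, 817–858.

Bercu, B., Gamboa, F. and Rouault, A. (1997). Large deviations for quadratic forms of stationary Gaussian processes. *Stochastic Process. Appl.* 71, 75–90.

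Bickel, P. J. and Levina, E. (2008). Covariance regularization by thresholding. *Ann. Statist.* 36, 2577–2604.

Boas, R. P. and Kac, M. (1945). Inequalities for Fourier transforms of positive functions. *Duke Math. J.* 12, 189–206.

Bryc, W. and Dembo, A. (1997). Large deviations for quadratic functionals of Gaussian processes. *J. Theoret. Probab.* 10, 307–332.

Cai, T. and Liu, W. (2011). Adaptive thresholding for sparse covariance matrix estimation. *J. Amer. Statist. Assoc.* 106, 672–684.

Chen, X., Shao, Q.-M., Wu, W. B. and Xu, L. (2016). Self-normalized Cramér-type moderate deviations under dependence. *Ann. Statist.* 44, 1593–1617. Earlier version: arXiv:1409.3642.

Gao, L., Shao, Q.-M. and Shi, J. (2022). Refined Cramér-type moderate deviation theorems for general self-normalized sums with applications to dependent random variables and winsorized mean. *Ann. Statist.* 50, 673–697.

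Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 13–30.

Kiefer, N. M. and Vogelsang, T. J. (2005). A new asymptotic theory for heteroskedasticity-autocorrelation robust tests. *Econometric Theory* 21, 1130–1164.

Merlevède, F., Peligrad, M. and Rio, E. (2011). A Bernstein type inequality and moderate deviations for weakly dependent sequences. *Probab. Theory Related Fields* 151, 435–474.

*Optimal self-normalized Cramér-type moderate deviation principles, improved optimal transport and weak dependence* (2026). arXiv:2612.11846.

Rothman, A. J., Levina, E. and Zhu, J. (2009). Generalized thresholding of large covariance matrices. *J. Amer. Statist. Assoc.* 104, 177–186.

Shao, Q.-M. (1997). Self-normalized large deviations. *Ann. Probab.* 25, 285–328.

Shao, Q.-M. and Yu, H. (1996). Weak convergence for weighted empirical processes of dependent sequences. *Ann. Probab.* 24, 2098–2127.

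Sun, Y., Phillips, P. C. B. and Jin, S. (2008). Optimal bandwidth selection in heteroskedasticity-autocorrelation robust testing. *Econometrica* 76, 175–194.

*Uniform and nonuniform Berry–Esseen bounds for Studentized sums and U-statistics under weak dependence* (2026). arXiv:2612.09246.

Zhang, W. and Gao, Z. (2026). Adaptive long-run variance thresholding for sparse covariance estimation in high-dimensional time series. arXiv:2605.14491.
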